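\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{center}
{\bf SHARP GROWTH CRITERIA UNDER HIGHER-ORDER\\ METRIC SUBREGULARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper studies when metric $q$-subregularity of the basic subdifferential at a possibly nonisolated stationary point forces growth of order $1+1/q$. A theorem of Mordukhovich and Ouyang gives such growth under a lower estimate whose constant is smaller than the subregularity constant. We show that this constant may be arbitrarily large, and the order of the estimate may be lowered, once the function is suitably bounded from below on a single ball. The resulting threshold is exact. A Sard-type argument, valid in Asplund spaces, also covers situations where nearby stationary values are not known to lie above the reference one. As a consequence, for $q>1$ and for prox-regular and subdifferentially continuous functions, $q$-subregularity is equivalent to weak sharp minimality of order $1+1/q$, with no further assumptions.}

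\section{Introduction}

This paper concerns the relationship between {\em metric $q$-subregularity} of subgradient mappings and {\em growth} of the underlying functions. Given $q>0$, a mapping $F\colon X\rightrightarrows Y$ between Banach spaces is called {\em $q$-subregular} at a point $(\ox,\bar y)$ of its graph with modulus $\kappa>0$ if
\[
d\big(x;F^{-1}(\bar y)\big)\le\kappa\,d^q\big(\bar y;F(x)\big)\quad\text{for all $x$ near $\ox$}.
\]
We take for $F$ the basic subdifferential $\partial f$ of a function $f\colon X\to(-\infty,\infty]$ that is lower semicontinuous (l.s.c.) around $\ox$. Fix $\ox^*\in\partial f(\ox)$ and put
\[
\ph(x):=f(x)-f(\ox)-\la\ox^*,x-\ox\ra,\quad S:=(\partial f)^{-1}(\ox^*),\quad d(x):=d(x;S),\quad p:=1+\tfrac1q .
\]
Thus $S$ is the set of stationary points of $\ph$. With $\B_\gamma$ standing for the closed ball of radius $\gamma$ about $\ox$, the $q$-subregularity of $\partial f$ at $(\ox,\ox^*)$ with modulus $\mu^{-q}$ means that for some $\gamma>0$
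\begin{equation}\label{sr}
\|x^*\|\ge\mu\,d^{1/q}(x)\quad\text{whenever }x\in\B_\gamma,\ x^*\in\partial\ph(x).
\end{equation}

Mordukhovich and Ouyang \cite[Theorem~3.4]{mo}, extending the case $q=1$ due to Drusvyatskiy, Mordukhovich and Nghia \cite[Theorem~3.1]{dmn}, proved that in Asplund spaces \eqref{sr} yields
\begin{equation}\label{gr}
\ph(x)\ge\frac\alpha p\,d^p(x)\quad\text{for all $x$ near $\ox$}
\end{equation}
for each $\alpha\in(0,\mu)$, provided that
\begin{equation}\label{old}
\ph(x)\ge-\frac rp\,d^p(x)\quad\text{for all $x$ near $\ox$}
\end{equation}
with some $r<\mu$. They also proved that \eqref{gr} implies $q$-subregularity if, for some $\beta<\alpha$,
\begin{equation}\label{oldu}
\ph(u)\ge\ph(x)+\la x^*,u-x\ra-\frac\beta p\,d^p(x)
\end{equation}
whenever $u\in S$ and $x$ are near $\ox$ and $x^*\in\partial\ph(x)$ is small.

The other results known to us that derive growth from subregularity treat points that are local minimizers, by assumption or because of the structure of $f$. This is so for convex functions \cite{ag}, for general l.s.c.\ functions \cite{di,zn}, and for convex composite functions with general gauges \cite[Theorem~3.7]{lmz}. Equivalences between growth and subgradient inequalities for tame functions are likewise stated at minimizers; see \cite{di,ph} for isolated ones and \cite{jo} for orbits. At a general stationary point, the Kurdyka--{\L}ojasiewicz (KL) inequality is derived from subregularity in \cite[Proposition~3.2]{pl} and \cite[Proposition~2.2]{lpwy} under an assumption on the nearby stationary values; compare also \cite{wlx}. Note that \eqref{old} contains an assumption of this type, namely $\ph\ge0$ on $S$ near $\ox$.

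We improve \cite[Theorem~3.4]{mo} in two ways, both of which appear to be new even for $q=1$ in finite dimensions. First, the restriction $r<\mu$ is replaced by an exact threshold. If \eqref{old} holds with an {\em arbitrary} $r$, and if $\ph\ge-\frac sp\gamma^p$ on {\em one} small ball $\B_\gamma$, then
\[
r\,s^q<\mu^{1+q}
\]
implies \eqref{gr} with the endpoint constant $\alpha=\mu$, while equality does not even imply local minimality. The hypothesis of \cite{mo} is the diagonal case $s=r$. This criterion is one of a scale of exact criteria, in which the exponent $p$ in \eqref{old} is lowered to any $a\in(1/q,p]$.

Second, under a weakened form of \eqref{oldu} with an {\em arbitrary} $\beta$, the lower estimate is needed only relative to the value of $\ph$ at each stationary point. The constancy of $\ph$ on $S$ then becomes a conclusion, and $\ox$ turns out to be a {\em weak sharp minimizer of order $p$}: for some $\alpha>0$,
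\begin{equation}\label{ws}
\ph(x)\ge\frac\alpha p\,d^p(x;M)\quad\text{for all $x$ near $\ox$},\qquad M:=\{x\mid\ph(x)\le0\}.
\end{equation}
When $q>1$, all the side conditions of this result hold automatically for prox-regular and subdifferentially continuous functions, so that \eqref{sr} and \eqref{ws} are equivalent for them.

Section~2 collects the tools we need. Section~3 contains the main theorem, a converse, and examples showing exactness. Section~4 treats prox-regular and Lipschitzian functions, and Section~5 offers concluding remarks.

The symbols $\ph,S,M,d,p,\B_\gamma$ keep their meaning throughout. We write $\B(x,t)$ for the closed ball with center $x$ and radius $t$, and $t_+:=\max\{t,0\}$. In all the examples $\ox=0$, $\ox^*=0$, and $f=\ph$.

\section{Tools of Generalized Differentiation}

The {\em regular subdifferential} $\widehat\partial\ph(x)$ at a point where $\ph$ is finite consists of those $x^*\in X^*$ for which $\ph(y)\ge\ph(x)+\la x^*,y-x\ra-o(\|y-x\|)$. The {\em basic subdifferential} $\partial\ph(x)$ consists of the weak$^*$ limits of sequences $x_j^*\in\widehat\partial\ph(x_j)$ with $x_j\to x$ and $\ph(x_j)\to\ph(x)$. In particular, local minimizers of $\ph$ belong to $S$. We use two standard facts; see \cite[Theorem~2.26, Proposition~1.114, and Theorem~2.33]{m}.

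\smallskip
{\bf(E)} Let $h$ be l.s.c.\ and bounded from below on a closed subset $C$ of a Banach space, let $x_0\in C$ with $h(x_0)<\infty$, and let $\lambda>0$. Then some $y\in C$ satisfies $h(y)+\lambda\|y-x_0\|\le h(x_0)$ and minimizes $h+\lambda\|\cdot-y\|$ over $C$.

\smallskip
{\bf(F)} Let $X$ be Asplund, let $\ph$ be finite at $y$ and l.s.c.\ around $y$, and let $g$ be convex and continuous. If $y$ is a local minimizer of $\ph+g$, then $0\in\partial\ph(y)+\partial g(y)$.

\smallskip
In the three lemmas of this paper we assume that $X$ is Asplund, that $\ph$ is l.s.c.\ on $\B_\gamma$, and that \eqref{sr} holds.

\begin{Lemma}[\bf rate of descent]\label{slope}
Let $y\in\operatorname{int}\B_\gamma$ with $\ph(y)<\infty$, and let $L\ge0$. If $\ph(x)\ge\ph(y)-L\|x-y\|-o(\|x-y\|)$ as $x\to y$, then $\mu\,d^{1/q}(y)\le L$.
\end{Lemma}
\noindent{\bf Proof.} For each $L'>L$ the point $y$ is a local minimizer of $\ph+L'\|\cdot-y\|$. By (F) there is $x^*\in\partial\ph(y)$ with $\|x^*\|\le L'$, and \eqref{sr} applies.\hfill$\triangle$

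\medskip
The next lemma is a variant of the nonlinear error bounds of Corvellec and Motreanu \cite{cm}; see also \cite{ac}. We prove it in the form needed here.

\begin{Lemma}[\bf growth at minimizers]\label{grow}
If $\ph\ge0$ on $\B_\eta$ with $0<\eta\le\gamma$, then $\ph\ge\frac\mu p d^p$ on $\B_{\eta/2}$.
\end{Lemma}
\noindent{\bf Proof.} Take $x_0\in\B_{\eta/2}$ with $\ph(x_0)<\infty$ and $D:=d(x_0)>0$. Since $\ox\in S$, we have $D\le\eta/2$. Hence $I(t):=\inf_{\B(x_0,t)}\ph\in[0,\ph(x_0)]$ for $0\le t<D$. We claim that
\begin{equation}\label{dec}
I(t)-I(t')\ge\mu(D-t')^{1/q}(t'-t)\quad\text{whenever }0\le t<t'<D.
\end{equation}
If not, there are $z\in\B(x_0,t)$ and $0<\lambda<\mu(D-t')^{1/q}$ with $\ph(z)<I(t')+\lambda(t'-t)$. Applying (E) on $\B(x_0,t')$ with the initial point $z$ gives a point $y$ with $\|y-z\|<t'-t$. So $y$ is interior to this ball, and Lemma~\ref{slope} yields $\mu d^{1/q}(y)\le\lambda$. This contradicts $d(y)\ge D-t'$. Summing \eqref{dec} over partitions of $[0,T]$, refining them, and letting $T\uparrow D$, we get
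\[
\ph(x_0)=I(0)\ge\int_0^D\mu(D-t)^{1/q}\,dt=\frac\mu pD^p,
\]
as required.\hfill$\triangle$

\section{Exact Conditions for Growth under $q$-Subregularity}

Fix an auxiliary order $k$ and the associated exponent $a$ by
\begin{equation}\label{ka}
k\ge p,\qquad a:=\frac{k}{q(k-1)}.
\end{equation}
Then $q(k-1)\ge1$ and $a\le p\le k$. The choice $k=p$ gives $a=p$, while $a\downarrow1/q$ as $k\to\infty$.

The following lemma says that a descent that begins near $\ox$ has to continue, at a definite rate, up to the boundary of $\B_\gamma$. Applying (E) to a root of the function is a familiar device for error bounds \cite{ac}. Here it is used {\em below} the reference level.

\begin{Lemma}[\bf self-improvement of lower estimates]\label{self}
Let $r,\lambda>0$ and $\theta\in(0,1)$ satisfy
\begin{equation}\label{lt}
r^{k-1}\lambda^k<(1-\theta)^{k-1}\mu^k.
\end{equation}
Let $u\in X$, $c\in\R$, $\delta\in[0,\lambda^k]$, and $\eta\in(0,\gamma)$ be such that for all $x\in\B_\gamma$
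\begin{equation}\label{two}
\ph(x)\ge c-\frac rk d^a(x)-\frac{\theta\delta}k\|x-u\|^k\quad\text{and}\quad\ph(x)\ge c-\frac{\lambda^k}k(\gamma-\eta)^k.
\end{equation}
Then $\ph(x)\ge c-\frac\delta k\|x-u\|^k$ for all $x\in\B_\eta$.
\end{Lemma}
\noindent{\bf Proof.} The function $\psi:=\big(k(c-\ph)_+\big)^{1/k}$ is upper semicontinuous on $\B_\gamma$, and $0\le\psi\le\lambda(\gamma-\eta)$ there. Suppose that the conclusion fails, i.e., $\psi(x_0)>\delta^{1/k}\|x_0-u\|$ for some $x_0\in\B_\eta$. Applying (E) to $-\psi$, we find $y\in\B_\gamma$ with
\begin{equation}\label{ek}
\psi(y)\ge\psi(x_0)+\lambda\|y-x_0\|\quad\text{and}\quad\psi(x)\le\psi(y)+\lambda\|x-y\|\ \text{ for all }x\in\B_\gamma.
\end{equation}
Since $\psi(x_0)>0$, the first inequality gives $\|y-x_0\|<\gamma-\eta$, and so $y\in\operatorname{int}\B_\gamma$. Since $\lambda\ge\delta^{1/k}$, it also gives $\psi(y)>\delta^{1/k}\|y-u\|$. In particular $\psi(y)>0$ and $\ph(y)=c-\psi^k(y)/k$. The first estimate in \eqref{two} now shows that
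\begin{equation}\label{far}
r\,d^a(y)\ge\psi^k(y)-\theta\delta\|y-u\|^k\ge(1-\theta)\psi^k(y).
\end{equation}
On the other hand, the second inequality in \eqref{ek} yields
\[
\ph(x)\ge c-\frac1k\big(\psi(y)+\lambda\|x-y\|\big)^k=\ph(y)-\lambda\psi^{k-1}(y)\|x-y\|-o(\|x-y\|).
\]
Hence $\mu d^{1/q}(y)\le\lambda\psi^{k-1}(y)$ by Lemma~\ref{slope}. Raise this to the power $k$ and use $k/q=a(k-1)$ together with \eqref{far} to obtain
\[
\mu^k\Big(\frac{1-\theta}r\Big)^{k-1}\psi^{k(k-1)}(y)\le\lambda^k\psi^{k(k-1)}(y),
\]
which contradicts \eqref{lt}.\hfill$\triangle$

\medskip
We are now ready for the main result.

\begin{Theorem}[\bf growth under $q$-subregularity of the basic subdifferential]\label{main}
Let $q>0$, let $k,a$ be as in \eqref{ka}, let $\beta\ge0$, and let $\mu,r,s>0$ satisfy
\begin{equation}\label{thr}
r^{k-1}s<\mu^k.
\end{equation}
There is $\ve_0=\ve_0(k,\mu,r,s,\beta)>0$ with the following property. Suppose that $X$ is Asplund and that, for some $\gamma>0$, the function $\ph$ is l.s.c.\ on $\B_\gamma$ and satisfies \eqref{sr} and
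\begin{equation}\label{ball}
\inf_{\B_\gamma}\ph\ge-\frac sk\gamma^k.
\end{equation}
Suppose also that one of the following two conditions holds.

{\bf(A)} $\ph(x)\ge-\frac rk d^a(x)$ for all $x\in\B_\gamma$.

{\bf(B)} For some $\ve\in[0,\ve_0]$ and all $x\in\B_\gamma$ and $u\in S\cap\B_\gamma$ we have
\begin{equation}\label{L}
\ph(x)\ge\ph(u)-\frac rk d^a(x)-\frac\ve k\|x-u\|^k
\end{equation}
and, whenever $x^*\in\partial\ph(x)$ with $\|x^*\|\le\gamma$,
\begin{equation}\label{U}
\ph(u)\ge\ph(x)+\la x^*,u-x\ra-\frac\beta k d^a(x)-\frac\ve k\|x-u\|^k.
\end{equation}
Then the growth condition \eqref{gr} holds with $\alpha=\mu$. In case {\rm(B)}, moreover, $\ph$ vanishes on $S$ near $\ox$, the sets $S$ and $M$ coincide near $\ox$, and \eqref{ws} holds with $\alpha=\mu$.
\end{Theorem}
\noindent{\bf Proof.} By \eqref{thr} we can fix $\lambda>s^{1/k}$ and $\theta\in(0,1)$ satisfying \eqref{lt}.

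In case (A), apply Lemma~\ref{self} with $u=\ox$, $c=\delta=0$, and $\eta:=(1-s^{1/k}/\lambda)\gamma$. The two estimates in \eqref{two} are then exactly (A) and \eqref{ball}. Hence $\ph\ge0$ on $\B_\eta$, and Lemma~\ref{grow} gives \eqref{gr} on $\B_{\eta/2}$ with $\alpha=\mu$.

For case (B) we first fix the constants. Since $k>1$, there are $R\in(0,\mu]$ and $\tau$ with
\begin{equation}\label{R}
\beta(R/\mu)^{k/(k-1)}\le R\quad\text{and}\quad\tfrac12<\tau<2^{-1/k}.
\end{equation}
Choose $\delta>0$ so small that
\begin{equation}\label{del}
\delta\le\min\{r,s,3^{-k}R\}\quad\text{and}\quad3\Big(\frac{2\delta}{(k-1)R}\Big)^{1/k}<\tau-\frac12,
\end{equation}
and set $\ve_0:=\theta\delta$. This number depends only on $k,\mu,r,s,\beta$. Since $s<\lambda^k$, we may finally pick $0<\eta<\min\{1,\gamma\}$ with
\begin{equation}\label{eta}
s\gamma^k+\ve\eta^k\le\lambda^k(\gamma-\eta)^k\quad\text{and}\quad\mu\eta^{k-1}<\gamma.
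\end{equation}
The rest of the argument has four steps.

\smallskip
{\em Step 1: the distance term can be removed from \eqref{L}.} Let $u\in S\cap\B_\eta$. Taking $x=\ox$ in \eqref{L} gives $\ph(u)\le\frac\ve k\eta^k$. Together with \eqref{ball} and \eqref{eta}, this verifies the second estimate in \eqref{two} for $c=\ph(u)$. The first one follows from \eqref{L}, and $\delta\le s<\lambda^k$. Lemma~\ref{self} therefore gives
\begin{equation}\label{L0}
\ph(x)\ge\ph(u)-\frac\delta k\|x-u\|^k\quad\text{for all }x\in\B_\eta,\ u\in S\cap\B_\eta.
\end{equation}

{\em Step 2: the set $S$ has approximate midpoints.} We claim that for any $u,v\in S\cap\B_{\eta/4}$ there is $w\in S$ with
\begin{equation}\label{mid}
\max\{\|w-u\|,\|w-v\|\}\le\tau\|u-v\|.
\end{equation}
We may assume $u\ne v$. Put $m:=(u+v)/2$, $\ell:=\|u-v\|/2\le\eta/4$, and $C:=\B(m,2\ell)\subset\B_\eta$. Every point of $C$ is within $3\ell$ of both $u$ and $v$. For $j=1,2,\ldots$ apply (E) to $\ph+\frac Rk\|\cdot-m\|^k$ on $C$, with the initial point $u$ and the parameter $1/j$. Denote the resulting point by $x_j$, and let $t_j:=\|x_j-m\|$. Then $\ph(x_j)+\frac Rkt_j^k\le\ph(u)+\frac Rk\ell^k$, so \eqref{L0} and \eqref{del} give
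\[
Rt_j^k\le R\ell^k+\delta(3\ell)^k\le2R\ell^k.
\]
Thus $t_j<2\ell$, i.e., $x_j\in\operatorname{int}C$. By (F) and the sum rule of convex analysis there are $x_j^*\in\partial\ph(x_j)$ and $z_j^*\in\partial\big(\frac Rk\|\cdot-m\|^k\big)(x_j)$ with $\|x_j^*+z_j^*\|\le1/j$. Here $\|z_j^*\|=Rt_j^{k-1}$ and $\la z_j^*,x_j-m\ra=Rt_j^k$. Along a subsequence we have $t_j\to t\le\eta$, and hence
\begin{equation}\label{lim}
\|x_j^*\|\to Rt^{k-1}<\gamma,\qquad\la x_j^*,m-x_j\ra\to Rt^k.
\end{equation}
Subregularity \eqref{sr} now gives $\limsup_jd(x_j)\le(R/\mu)^qt^{q(k-1)}$. In view of \eqref{ka}, \eqref{R}, $R\le\mu$, and $t\le1$, it follows that
\begin{equation}\label{dj}
\limsup_jd(x_j)\le t\quad\text{and}\quad\limsup_j\beta d^a(x_j)\le Rt^k.
\end{equation}
For large $j$ we may combine \eqref{U} with \eqref{L0} and $\ve\le\delta$ to get
\[
\la x_j^*,u-x_j\ra\le\frac\beta kd^a(x_j)+\frac{2\delta}k(3\ell)^k,
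\]
and the same holds with $v$ in place of $u$. Average these two inequalities and pass to the limit, using \eqref{lim} and \eqref{dj}. The result is $Rt^k\le\frac Rkt^k+\frac{2\delta}k(3\ell)^k$, i.e., $(k-1)Rt^k\le2\delta(3\ell)^k$. Since $d(m)\le t_j+d(x_j)$, we conclude from \eqref{dj} and \eqref{del} that
\[
d(m)\le2t\le3\Big(\frac{2\delta}{(k-1)R}\Big)^{1/k}\|u-v\|<\Big(\tau-\frac12\Big)\|u-v\|.
\]
Any $w\in S$ with $\|w-m\|<(\tau-\frac12)\|u-v\|$ satisfies \eqref{mid}.

\smallskip
{\em Step 3: $\ph$ vanishes on $S$ near $\ox$.} Let $u\in S$ with $\rho:=\|u-\ox\|\le(1-\tau)\eta/4$. For each $n\ge0$ we construct a chain $\ox=u_0,u_1,\ldots,u_{2^n}=u$ in $S$ whose links have length at most $\tau^n\rho$ and whose points are within $(1+\tau+\dots+\tau^n)\rho\le\eta/4$ of $\ox$. For $n=0$ the chain is $\ox,u$. To pass from $n$ to $n+1$, insert a point given by Step~2 between any two neighbors. Each new point is within $\tau^{n+1}\rho$ of both its neighbors, so both properties persist.

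By \eqref{L0} we have $|\ph(u_i)-\ph(u_{i-1})|\le\frac\delta k\|u_i-u_{i-1}\|^k$. Summing along the chain gives
\[
|\ph(u)|\le\frac\delta k(2\tau^k)^n\rho^k.
\]
Since $2\tau^k<1$ and $n$ is arbitrary, $\ph(u)=0$.

\smallskip
{\em Step 4: reduction to case {\rm(A)}.} Put $\gamma_1:=(1-\tau)\eta/12$ and let $x\in\B_{\gamma_1}$. Points $u\in S$ with $\|x-u\|$ close to $d(x)$ lie in $\B_{3\gamma_1}$, so $\ph(u)=0$ by Step~3. Then \eqref{L0} gives $\ph(x)\ge-\frac\delta kd^k(x)$. Since $\delta\le\min\{r,s\}$, $k\ge a$, and $d(x)\le\gamma_1\le1$, both (A) and \eqref{ball} hold with $\gamma_1$ in place of $\gamma$. This proves \eqref{gr} with $\alpha=\mu$.

In particular, the points of $M$ near $\ox$ are local minimizers of $\ph$, and so they belong to $S$. Step~3 gives the opposite inclusion. Hence $d(x;M)=d(x)$ for $x$ near $\ox$, and \eqref{ws} follows.\hfill$\triangle$

\medskip
Step~3 combines two classical ideas: Menger's construction of chains by repeated midpoints, and the summation of increments along chains of critical points, familiar from the theory surrounding Whitney's example \cite{w}. What subregularity contributes is the existence of such chains.

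If \eqref{old} holds with $0<r<\mu$, then \eqref{ball} holds for small $\gamma$ with $k=p$ and $s=r$, since $d(x)\le\|x-\ox\|$. Thus case (A) contains the implication from subregularity to growth in \cite[Theorem~3.4]{mo} and \cite[Theorem~3.1]{dmn}. For the converse, the argument of \cite{dmn,mo} carries over to \eqref{U} with little change.

\begin{Proposition}[\bf $q$-subregularity at weak sharp minimizers]\label{conv}
Let $X$ be a Banach space. Suppose that \eqref{ws} holds, and that \eqref{U} holds as stated in {\rm(B)} with $k=a=p$ and with $\beta,\ve\ge0$ such that $\beta+\ve<\alpha$. Then \eqref{sr} holds on a smaller ball with $\mu=(\alpha-\beta-\ve)/p$. Moreover, there is $c>0$ such that
\begin{equation}\label{kl}
0\le\ph(x)\le c\|x^*\|^{1+q}\quad\text{for all $x$ near $\ox$ and all small }x^*\in\partial\ph(x).
\end{equation}
\end{Proposition}
\noindent{\bf Proof.} Let $x$ be close to $\ox$, let $D:=d(x;M)\le\|x-\ox\|$, and take $u_j\in M$ with $\|x-u_j\|\to D$. By \eqref{ws}, for large $j$ these points are local minimizers with $\ph(u_j)=0$. So $u_j\in S$ and $d(x)\le D$. For $x^*\in\partial\ph(x)$ with $\|x^*\|\le\gamma$, passing to the limit in \eqref{U} with $u=u_j$ gives
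\[
\frac\alpha pD^p\le\ph(x)\le\|x^*\|D+\frac{\beta+\ve}pD^p.
\]
Hence $\|x^*\|\ge\mu D^{1/q}\ge\mu d^{1/q}(x)$. Substituting $D\le(\|x^*\|/\mu)^q$ on the right gives \eqref{kl}. If $\|x^*\|>\gamma$, the inequality in \eqref{sr} holds as soon as $\mu\|x-\ox\|^{1/q}\le\gamma$.\hfill$\triangle$

\medskip
This contains the converse part of \cite[Theorem~3.4]{mo}. Indeed, \eqref{oldu} is \eqref{U} with $k=p$ and $\ve=0$. It forces $\ph=0$ on $S$ near $\ox$, and then \eqref{gr} implies \eqref{ws}.

The next two examples show that the threshold \eqref{thr} is exact. When $k=p$, only $r\ge\mu$ needs to be considered, since for $r<\mu$ condition (A) alone gives growth.

\begin{Example}[\bf exactness for $k=p$ in both cases]\label{sector}
Let $q>0$ and $r\ge\mu>0$. Put $\sigma:=\mu/r$ and $e:=(\sqrt{1-\sigma^2},\sigma)$, and let $K$ be the convex cone in the Euclidean plane generated by $(1,0)$ and $e$. Define $\ph(x):=-\frac rp|x_2|^p$ on $K$ and $\ph:=\infty$ elsewhere. The subgradients at $x\in K$ are $x^*=(0,-rx_2^{1/q})+n$, where $n$ is normal to $K$ at $x$. Since $x+e\in K$, we have $\la n,e\ra\le0$, and so
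\[
\|x^*\|\ge-\la x^*,e\ra\ge\mu x_2^{1/q}.
\]
It follows that $S=[0,\infty)\times\{0\}$, that $d(x)=x_2$ on $K$, and that \eqref{sr} and (A) hold. For $u\in S$ we have $\ph(u)=0$ and $\ph(x)+\la x^*,u-x\ra\le(r-\frac rp)x_2^p$. Thus (B) holds as well, with $\beta=(p-1)r$ and $\ve=0$. Finally, $x_2\le\sigma\|x\|$ on $K$, which gives \eqref{ball} for every $\gamma$ with $s=r\sigma^p$. Here $r^{p-1}s=\mu^p$, and the origin is not a local minimizer.
\end{Example}

\begin{Example}[\bf exactness for $k>p$ in case (A)]
Let $k>p$ and $r^{k-1}s=\mu^k$, and equip $\R^2$ with the $\ell_1$ norm. The function $g(t):=(s/\mu)^qt^{q(k-1)}$ is $1$-Lipschitz on some interval $[0,T]$. Define
\[
\ph(t,g(t)):=0\quad\text{and}\quad\ph(t,0):=-\frac skt^k\quad\text{for }0\le t\le T,
\]
and $\ph:=\infty$ elsewhere. For $0<t<T$ the point $(t,g(t))$ is a local minimizer, while every subgradient at $(t,0)$ has first coordinate $-st^{k-1}$. The origin belongs to $S$ by passage to the limit. So near the origin $S$ is the graph of $g$, and the distance from $(t,0)$ to $S$ equals $g(t)$. Since $st^{k-1}=\mu g^{1/q}(t)$ and $st^k=rg^a(t)$, conditions \eqref{sr}, (A), and \eqref{ball} hold for small $\gamma$. Again the origin is not a local minimizer.
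\end{Example}

\begin{Example}[\bf the subgradient inequality in (B) is needed]
Let $\ph(x):=-x^{k+1}$ on $Z:=\{0\}\cup\{2^{-n}\mid n\ge1\}$ and $\ph:=\infty$ on $\R\setminus Z$. Then $S=Z$, so \eqref{sr} holds with every $\mu$. Distinct points $x,u\in Z\cap\B_\gamma$ satisfy $\max\{x,u\}\le2|x-u|$, whence $|\ph(x)-\ph(u)|\le2^k\gamma|x-u|^k$. Thus \eqref{ball} and \eqref{L} hold with any prescribed $r,s,\ve>0$ once $\gamma$ is small. The origin is not a local minimizer.
\end{Example}

\section{Applications to Prox-Regular and Lipschitzian Functions}

Consider the following property, with some $\nu\in(0,1]$ and $\varrho,\gamma>0$:
\begin{equation}\label{H}
\ph(y)\ge\ph(x)+\la x^*,y-x\ra-\frac{\varrho}{1+\nu}\|y-x\|^{1+\nu}\quad\text{for }x,y\in\B_\gamma,\ x^*\in\partial\ph(x),\ \|x^*\|\le\gamma.
\end{equation}
It holds with $\nu=1$ when $f$ is prox-regular and subdifferentially continuous at $\ox$ for $\ox^*$, in particular for strongly amenable functions; see \cite[Section~13.F]{rw}. It also holds when $f$ is the sum of an l.s.c.\ convex function and a function with a locally $\nu$-H\"older derivative. By itself, \eqref{H} implies neither \eqref{old} nor \eqref{oldu}.

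\begin{Corollary}[\bf characterization of higher-order subregularity]\label{prox}
Let $X$ be Asplund, and let \eqref{H} hold with $\nu q>1$. Then the following are equivalent:

{\bf(i)} $\partial f$ is $q$-subregular at $(\ox,\ox^*)$.

{\bf(ii)} $\ox$ is a weak sharp minimizer of $\ph$ of order $1+1/q$.

\noindent More precisely, \eqref{sr} implies \eqref{ws} with $\alpha=\mu$, and \eqref{ws} implies \eqref{sr} on some ball for each $\mu<\alpha/p$. Under either condition, all stationary points of $\ph$ near $\ox$ are local minimizers with value zero, and \eqref{kl} holds.
\end{Corollary}
\noindent{\bf Proof.} Since $1+\nu>p$, for any $\ve>0$ we can shrink $\gamma$ so that the error term in \eqref{H} is at most $\frac\ve p\|y-x\|^p$. Let $k=p$. Taking $y\in S$ in \eqref{H} gives \eqref{U} with $\beta=0$. Taking $x\in S$ and $x^*=0$ gives \eqref{L} for every $r>0$, as well as \eqref{ball} for every $s\ge\ve$. Under (i), apply case (B) of Theorem~\ref{main} with $r=s=\mu/2$ and $\ve=\min\{\ve_0,s\}$. Under (ii), apply Proposition~\ref{conv} with small $\ve$.\hfill$\triangle$

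\medskip
Inequality \eqref{kl} gives the KL property with exponent $1/(1+q)$. For $q>1$ this removes the assumption on stationary values from \cite[Proposition~2.2(i)]{lpwy}. The restriction $\nu q>1$ is sharp, as $\ph(x)=-|x|^{1+\nu}$ with $q=1/\nu$ shows. If $\nu q=1$, the same proof applied to $\ph/\mu$ still gives (i)$\Longrightarrow$(ii), provided that $\varrho\le c_q\mu$ with $c_q:=\min\{\frac12,\ve_0(p,1,\frac12,\frac12,0)\}$.

For $q=1$ and arbitrary $\varrho$, case (A) gives the following alternative.

\begin{Corollary}[\bf quadratic growth or quadratic descent]\label{quad}
Let $X$ be Asplund, let \eqref{H} hold with $\nu=1$, and let $\ph\ge0$ on $S$ near $\ox$. If $\partial f$ is $1$-subregular at $(\ox,\ox^*)$ with modulus $\kappa$, then either $\ph\ge d^2/(2\kappa)$ near $\ox$, or
\[
\inf_{\B_\gamma}\ph\le-\frac{\gamma^2}{2\varrho\kappa^2}\quad\text{for all small }\gamma>0.
\]
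In particular, the second-order necessary condition $\ph(x)\ge-o(\|x-\ox\|^2)$ is sufficient for local minimality with quadratic growth away from $S$.
\end{Corollary}
\noindent{\bf Proof.} Using \eqref{H} with $x^*=0$ at almost nearest points of $S$ gives $\ph\ge-\frac\varrho2d^2$ near $\ox$. This is (A) with $k=a=2$ and $r=\varrho$. If the displayed inequality fails for some small $\gamma$, then \eqref{ball} holds with some $0<s<1/(\varrho\kappa^2)$, and Theorem~\ref{main} applies with $\mu=1/\kappa$.\hfill$\triangle$

\medskip
When $\varrho\kappa\ge1$, Example~\ref{sector} with $q=1$ attains the constant in this alternative. Our last corollary uses an order $k>p$ and requires no prox-regularity.

\begin{Corollary}[\bf Lipschitzian functions]\label{lip}
Let $X$ be Asplund, let $f$ be Lipschitz continuous around $\ox$, and let $\ph\ge0$ on $S$ near $\ox$. Suppose that $\ox^*$ is a proximal subgradient, i.e., $\ph(x)\ge-c\|x-\ox\|^2$ near $\ox$ for some $c$. If \eqref{sr} holds with $q>2$, then \eqref{gr} holds with $\alpha=\mu$.
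\end{Corollary}
\noindent{\bf Proof.} Take $k:=q/(q-1)$, so that $p<k<2$ and $a=1$. Lipschitz continuity and $\ph\ge0$ on $S$ give (A) with some $r$. Since $\inf_{\B_\gamma}\ph\ge-c\gamma^2$ and $k<2$, condition \eqref{ball} holds with any prescribed $s>0$ for small $\gamma$. Now apply Theorem~\ref{main}.\hfill$\triangle$

\medskip
The assumption on $S$ in Corollary~\ref{lip} is automatic for semialgebraic $f$ on $\R^n$, since the continuous function $\ph$ then has only finitely many stationary values \cite{bdls}. Two examples delimit these corollaries.

\begin{Example}[\bf the order $q=2$ is critical in Corollary~\ref{lip}]
On $\R^2$ consider the locally Lipschitz semialgebraic function $\ph(x):=\max\{-(x_2)_+,\,x_2-2x_1^2\}$. It vanishes for $x_2\le0$ and equals $|x_2-x_1^2|-x_1^2$ for $x_2>0$, so zero is a proximal subgradient at the origin. Let $x_2>0$. Off the parabola $x_2=x_1^2$ the gradient has norm at least one. On the parabola the subgradients are $(-4tx_1,2t-1)$ with $t\in[0,1]$, and their norms are at least $\min\{\frac12,|x_1|\}$. Hence $S=\{x_2\le0\}$, and \eqref{sr} holds with $q=2$ and $\mu=1$. Nevertheless $\ph(t,t^2)=-t^2$.
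\end{Example}

\begin{Example}[\bf the role of stationary values]
Fix an integer $N\ge1$, and let
\[
Z:=\{0\}\cup\{\pm n^{-1/N}\mid n\ge1\},\qquad g(x):=\int_0^{|x|}d(t;Z)\,dt.
\]
The derivative $g'$ is $1$-Lipschitz and $|g'|=d(\cdot;Z)$. So both $g$ and $-g$ satisfy \eqref{H} with $\nu=\varrho=1$ and have $S=Z$. Their derivatives are $1$-subregular at $(0,0)$ but not $q$-subregular for any $q>1$. The $n$th positive gap of $Z$ has length $l_n\asymp n^{-1-1/N}$ and contributes $l_n^2/4$ to the integral. Hence $g(x)\asymp|x|^{N+2}$ and $d(x)=O(|x|^{N+1})$ as $x\to0$.

The function $-g=o(x^2)$ has a strict local maximum at zero. Thus the assumption on $S$ in Corollary~\ref{quad} cannot be dropped, and neither can the smallness of $\ve$ in (B). The function $g$ satisfies \eqref{gr} whenever $q\le N+1$. Thus \eqref{ws} cannot be replaced by \eqref{gr} in Corollary~\ref{prox}.
\end{Example}

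\section{Concluding Remarks}

Theorem~\ref{main} identifies the exact balance between a lower estimate along the stationary set and a lower bound on one ball under which $q$-subregularity implies growth. For prox-regular and subdifferentially continuous functions it shows that subregularity of any order $q>1$ is by itself a sufficient optimality condition. The Asplund property enters only through (F). Hence the theorem and Corollaries~\ref{prox}--\ref{lip} remain valid in every Banach space if Clarke's subdifferential is used throughout, including in the definition of $S$.

We have made no attempt to optimize $\ve_0$. In particular, we do not know the largest constant $c_1$ such that, for $\nu=q=1$, the inequality $\varrho\kappa<c_1$ forces local minimality without any assumption on stationary values. The discussion after Corollary~\ref{prox} shows that $0<c_1\le1$.

\end{document}
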